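\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\jh}{{\hat\jmath}}
\newcommand{\sih}{\hat\sigma}
\newcommand{\sit}{\tilde\sigma}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{A Short Proof of Consistency for Criteria\\ based on the Bayesian Marginal Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{KKS18} that five variable selection criteria,
derived from the Bayesian marginal likelihood, are consistent in linear regression.
A single inequality for the selected model replaces the customary separate analyses of
underspecified and overspecified models.
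The error distribution enters only through the least squares fit of the full model.
All five criteria are treated together, and two of the three original assumptions are not needed.
The argument also covers estimated prior and error covariance matrices.
For the latter we impose a uniformity condition, and show by an example that elementwise
continuity is not enough.
\end{abstract}

\section{Introduction}

Whether an information criterion finds the true model in large samples has been a standard
question since the AIC \citep{Aka74} and the BIC \citep{Sch78} were introduced.
For linear regression, \citet{Nis84} proved consistency when the penalty per variable diverges
more slowly than the sample size, and \citet{Sha97} developed a general theory.
\citet{ST02} treated their residual information criterion, whose resemblance to the BIC was
stressed by \citet{Len07}.

\medskip
\citet{KKS18}, hereafter KKS, obtained five criteria by estimating the Kullback--Leibler risk of a
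Bayesian marginal likelihood.
Their main theorem (Theorem 1; we follow the arXiv version) asserts that all five are consistent.
The proof is written out for one criterion.
It splits the difference between a candidate model and the true model into four terms, and
evaluates each term on two scales, according to whether the candidate omits a true variable.

\medskip
We examine the selected model directly.
Its score is at most that of the true model, and this one inequality shows both that it is no
larger than the true model and that its coefficient estimator is consistent.
These two facts identify it.
The gain is threefold.
First, the candidates are not divided into classes, and the limit of the residual variance of a
wrong model is never computed.
Second, the only probabilistic calculations are the mean and covariance of one least squares
estimator and one law of large numbers.
The fourth moment and separation assumptions of KKS are not used.
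Lastly, since only the full model has to be examined, the argument need not be repeated when
covariance matrices are estimated.

\medskip
Section \ref{sec:gen} describes the approach and its antecedents.
Section \ref{sec:app} defines the criteria and states the results, and Section \ref{sec:dis} comments
on their scope.
Appendices \ref{app:exp} and \ref{app:main} contain the complete proof of the main theorem, and
Appendix \ref{app:gen} deals with the extension.

\section{General Framework}
\label{sec:gen}

\subsection{Conventional argument}

Consider the regression model
\[
y=X\beta+\ep ,
\]
where $X$ is a nonrandom $n\times p_\omega$ matrix of rank $p_\omega$, and $p_\omega$ and $\beta$ stay
fixed as $n\to\infty$.
The class $\Jc$ of candidate models consists of all subsets of $\omega=\{1,\dots,p_\omega\}$.
A model $j$ has $p_j$ elements, design matrix $X_j$ and projection $H_j=X_j(X_j^tX_j)^{-1}X_j^t$.
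The true model is $j_*=\{k:\beta_k\neq0\}$, of size $p_*$.
Let $\hat\beta_j=(X_j^tX_j)^{-1}X_j^ty$, let $b_j\in\mathbb{R}^{p_\omega}$ be $\hat\beta_j$ padded with
zeros, and put $\sih_j^2=\Vert y-Xb_j\Vert^2/n$.
For the empty model, $b_j=0$, $H_j=0$, and determinants equal $1$.
We write $\jh$ for a minimizer of a criterion $\IC(j)$, with ties broken in any way, and call the
criterion consistent if $P(\jh=j_*)\to1$.

\medskip
The usual proof divides $\Jc$ into $\Jc_+=\{j:j\supseteq j_*\}$ and its complement $\Jc_-$.
On $\Jc_-$ it works on the scale $n$: the residual sum of squares is expanded into noise, a cross
term and a noncentrality, and the noncentrality is bounded from below.
On $\Jc_+$ it works on the scale $\log n$, using the quadratic forms $\ep^t(H_j-H_{j_*})\ep$.
This division goes back at least to \citet{Nis84}, and it persists in general results such as
Theorem 3.1 of \citet{KK22}.

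\subsection{Proposed approach}

Put $G=X^tX/n$ and $\Vert b\Vert_G^2=b^tGb$.
The residual $y-Xb_\omega$ is orthogonal to the columns of $X$, so
\begin{equation}
\label{eq:pyth}
\Vert y-Xb\Vert^2/n=\sih_\omega^2+\Vert b-b_\omega\Vert_G^2
\qquad\text{for every } b\in\mathbb{R}^{p_\omega}.
\end{equation}
Thus $b_j$ is the point nearest to $b_\omega$, in this norm, among the vectors that vanish outside
$j$, and $\sih_j^2=\sih_\omega^2+\Vert b_j-b_\omega\Vert_G^2$.
Every candidate is therefore determined by the full fit, about which we need only
\begin{equation}
\label{eq:C}
G,\ G^{-1}=O_p(1),\qquad b_\omega-\beta=O_p(n^{-1/2}),\qquad
\sih_\omega^2\stackrel{p}{\to}\sigma^2\in(0,\infty).
\end{equation}
We use the nearest point property twice.
Comparison with $b=0$ shows that each criterion is the BIC up to a bounded remainder.
Comparison with $b=\beta$ gives an inequality for $\jh$ that forces $b_\jh$ to be near $\beta$ and
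to have at most $p_*$ nonzero entries.
Such a vector has the same support as $\beta$.

\subsection{Related arguments}

The ingredients have precedents.
Comparing a penalized minimizer with the true parameter is the ``basic inequality'' behind risk
bounds for penalized least squares; see \citet[Chapter 2]{RH23}.
Reduction to a quadratic form centered at the full estimator underlies the work of \citet{WL07}.
Approximation of a marginal likelihood by the BIC is due to \citet{Sch78}, and is used to study
consistency by, among others, \citet{CGMM09}.

\medskip
The closest argument known to us is that of \citet{Tsa19}.
His procedure picks the sparsest fit in a shrinking confidence region, and he proves its
consistency by the observation on supports made above.
For that procedure, nearness and sparsity are built into the definition.
Here both are extracted from one inequality for a penalized criterion.
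Our contribution is to combine these devices into a direct proof for the criteria of KKS.

\section{Application to the Marginal Likelihood Criteria}
\label{sec:app}

\subsection{Criteria}

Suppose first that $\mathrm{Cov}(\ep)=\sigma^2I_n$.
Let $\sigma^2W_j$ be the positive definite prior covariance matrix of the coefficients of model $j$,
and put
\[
A_j=I_n-X_j(X_j^tX_j+W_j^{-1})^{-1}X_j^t,\qquad \sit_j^2=n\sih_j^2/(n-p_j).
\]
KKS derive the first three of the following criteria from a normal prior, and the last two from a
uniform prior:
\begin{align*}
\IC_{\pi,1}(j)&=n\log(2\pi\sih_j^2)+\log|W_jX_j^tX_j+I_{p_j}|+y^tA_jy/\sih_j^2+\frac{2n}{n-p_j-2},\\
\IC_{\pi,1}^*(j)&=n\log(2\pi\sih_j^2)+p_j\log n+y^tA_jy/\sih_j^2+2,\\
\IC_{\pi,2}(j)&=n\log(2\pi\sih_j^2)+p_j\log n+p_j,\\
\IC_r(j)&=(n-p_j)\log(2\pi\sit_j^2)+\log|X_j^tX_j|+\frac{(n-p_j)^2}{n-p_j-2},\\
\IC_r^*(j)&=(n-p_j)\log(2\pi\sit_j^2)+p_j\log n+\frac{(n-p_j)^2}{n-p_j-2}.
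\end{align*}
They are defined when $n>p_\omega+2$ and $\sih_\omega^2>0$.
Under (\ref{eq:C}) this event has probability tending to one, and we work on it throughout.

\begin{prp}
\label{prp:exp}
Suppose that $(\ref{eq:C})$ holds and that $W_j,W_j^{-1}=O_p(1)$ for all $j$.
Then each of the five criteria can be written as
\begin{equation}
\label{eq:exp}
\IC(j)=c_n+n\log\sih_j^2+p_j\log n+r_j,\qquad \max_{j\in\Jc}|r_j|=O_p(1),
\end{equation}
where $c_n$ does not depend on $j$.
\end{prp}

\subsection{Typical covariance structures}
\label{subsec:cov}

This subsection is needed only for Theorem \ref{thm:gen}.
When $\mathrm{Cov}(\ep)=\sigma^2V$, the criteria are the above expressions computed from $V^{-1/2}y$
and $V^{-1/2}X$, plus the term $\log|V|$, which is common to all models.
If $V=V(\phi)$ involves an unknown $\phi\in\mathbb{R}^q$, one estimator $\hat\phi$ is substituted in
every model.
Let $\phi_0$ be the true value, $V_0=V(\phi_0)$, and $U(\phi)=V_0^{-1/2}V(\phi)V_0^{-1/2}$.
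We use the following condition.

\medskip\noindent
(V) On a fixed cube centered at $\phi_0$, the partial derivatives of $U$ of orders $1,\dots,q$ are
continuous, and are bounded in spectral norm uniformly in $\phi$ and $n$.

\medskip\noindent
It holds for the following versions of the three examples in KKS.

\medskip\noindent
\textbf{[1] Known covariance}. Here $U\equiv I_n$.

\medskip\noindent
\textbf{[2] Variance components}.
Let $V(\phi)=I_n+\sum_k\phi_kZ_kZ_k^t$ with all $\phi_{0k}>0$.
Then $0\le\partial U/\partial\phi_k\le I_n/\phi_{0k}$, and the higher derivatives vanish.

\medskip\noindent
\textbf{[3] Stationary and invertible ARMA errors}.
Here $z^tV(\phi)z=\int_{-\pi}^{\pi}|\sum_kz_ke^{iks}|^2f_\phi(s)\,ds$, where the scaled spectral
density $f_\phi(s)$ is positive and smooth in $(\phi,s)$ for $\phi$ near $\phi_0$.
Hence any derivative $\partial U$ has norm at most $\sup_s|\partial f_\phi(s)|/f_{\phi_0}(s)$, which is
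free of $n$.

\subsection{Consistency}

KKS work with iid errors of mean zero and variance $\sigma^2>0$, under three assumptions:

\medskip
(A1) $E(\ep_1^4)<\infty$.

\smallskip
(A2) $0<\liminf_n|X_j^tX_j/n|$ and $\limsup_n|X_j^tX_j/n|<\infty$ for every $j\in\Jc$.

\smallskip
(A3) $\liminf_n n^{-1}\Vert(I_n-H_j)X\beta\Vert^2>0$ for every $j\in\Jc_-$.

\medskip\noindent
The following is their main theorem, with (A1) and (A3) deleted.

\begin{thm}
\label{thm:main}
Let the $\ep_i$ be iid with mean $0$ and variance $\sigma^2\in(0,\infty)$, let the $W_j$ be fixed
positive definite matrices, and assume {\rm(A2)}.
Then $P(\jh=j_*)\to1$ for each of $\IC_{\pi,1}$, $\IC_{\pi,1}^*$, $\IC_{\pi,2}$, $\IC_r$ and $\IC_r^*$.
\end{thm}

Appendix \ref{app:main} contains the proof.

\begin{remark}
KKS call $W_j$ pre-specified, and their proof treats it as constant in $n$.
Ours allows any $W_j$ with $W_j,W_j^{-1}=O_p(1)$.
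Arbitrary dependence on $n$ cannot be allowed.
For $W_j=(X_j^tX_j)^{-1}$, we have
$\IC_{\pi,1}(j)/n=\log\sih_j^2+\Vert y\Vert^2/(2n\sih_j^2)+o(1)$ apart from a common constant.
With $p_\omega=1$, $G=1$, $\beta=3$ and $\sigma^2=1$, this tends to $5$ for the true model and to
$\log10+1/2<5$ for the empty one.
\end{remark}

We turn to estimated covariance matrices.

\begin{thm}
\label{thm:gen}
Let the entries of $V_0^{-1/2}\ep$ be iid with mean $0$ and variance $\sigma^2\in(0,\infty)$, and let
$V_0^{-1/2}X$ satisfy {\rm(A2)}.
Assume {\rm(V)}, $\hat\phi\stackrel{p}{\to}\phi_0$ and $\hat\lambda_j\stackrel{p}{\to}\lambda_{j,0}$, where each
$W_j(\cdot)$ is a fixed function, continuous and positive definite near $\lambda_{j,0}$.
Then the five criteria, computed with $V(\hat\phi)$ and $W_j(\hat\lambda_j)$, are consistent.
\end{thm}

The proof, in Appendix \ref{app:gen}, only has to verify (\ref{eq:C}).

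\begin{remark}
Theorem 2 of KKS, stated without a separate proof, assumes in place of (V) that $V(\phi)$ is
positive definite and elementwise continuous.
Taken literally, this is insufficient.
Let $X=(x,1_n)$, where $1_n$ is the vector of ones, $x^t1_n=0$ and $\Vert x\Vert^2=n$.
Let $y=x+\ep$ with $\ep\sim\mathcal{N}(0,I_n)$, and take
\[
V(\phi)=(I_n+\phi^21_n1_n^t)^{-1},\qquad\phi_0=0,\qquad\hat\phi=n^{-1/4},\qquad W_j=I_{p_j}.
\]
All their hypotheses hold.
The matrix $V(\hat\phi)^{-1}$ multiplies $1_n$ by $1+\sqrt n$ and fixes every vector orthogonal to it.
Hence $S=n\sih_\omega^2\sim\chi^2_{n-2}$ and $n\sih_{j_*}^2=S+(1+\sqrt n)Z^2$, where
$Z=1_n^t\ep/\sqrt n\sim\mathcal{N}(0,1)$.
Therefore
\[
\IC_{\pi,2}(j_*)-\IC_{\pi,2}(\omega)=n\log\{1+(1+\sqrt n)Z^2/S\}-\log n-1=\sqrt n\,\{Z^2+o_p(1)\},
\]
and $P(\jh=j_*)\to0$.
That feasible generalized least squares requires more than a consistent $\hat\phi$ is well known in
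econometrics; see \citet{Sch76} and \citet{MM94}.
\end{remark}

\section{Concluding Remarks}
\label{sec:dis}

The consistency of the five criteria rests on the properties (\ref{eq:C}) of the full fit and on one
comparison between the selected and true models.
Independence of the errors serves only to establish (\ref{eq:C}), so the conclusion holds for any
dependent errors or random design that satisfy it.

\medskip
Like the original proof, ours keeps the number of available variables fixed.
If $p_\omega$ grew with $n$, the right side of (\ref{eq:basic}) below would no longer be bounded in
probability, and a finer argument would be required.

\appendix
\section{Derivation of Proposition \ref{prp:exp}}
\label{app:exp}

The zero vector belongs to every model, so (\ref{eq:pyth}) gives
$\Vert b_j-b_\omega\Vert_G\le\Vert b_\omega\Vert_G=O_p(1)$.
By (\ref{eq:pyth}) and (\ref{eq:C}), it follows that $\hat\beta_j=O_p(1)$ and $\log\sih_j^2=O_p(1)$.
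With $G_j=X_j^tX_j/n$, we have the identities
\begin{align*}
\log|X_j^tX_j|&=p_j\log n+\big[\log|G_j|\big],\\
\log|W_jX_j^tX_j+I_{p_j}|&=p_j\log n+\big[\log|W_j|+\log|G_j+W_j^{-1}/n|\big],\\
y^tA_jy/\sih_j^2&=n+\big[\hat\beta_j^t(W_j+G_j^{-1}/n)^{-1}\hat\beta_j/\sih_j^2\big],\\
(n-p_j)\log(2\pi\sit_j^2)&=n\log(2\pi\sih_j^2)-\big[p_j\log(2\pi\sih_j^2)+(n-p_j)\log(1-p_j/n)\big].
\end{align*}
The third follows from $M-M(M+W_j^{-1})^{-1}M=(W_j+M^{-1})^{-1}$ with $M=X_j^tX_j$, because
$X_j^ty=M\hat\beta_j$ and $y^ty=n\sih_j^2+\hat\beta_j^tM\hat\beta_j$.

Every bracket is $O_p(1)$, since the eigenvalues of $G_j$ lie between the extreme eigenvalues of $G$,
$0\le(W_j+G_j^{-1}/n)^{-1}\le W_j^{-1}$, and $(n-p_j)\log(1-p_j/n)\to-p_j$.
The last summand of each criterion is $O(1)$ for the normal prior and $n+O(1)$ for the uniform prior.
As $\Jc$ is finite, (\ref{eq:exp}) follows.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}
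\label{app:main}

[The full model].
Applied to singletons, (A2) bounds the trace of $G$, and hence its largest eigenvalue.
The lower bound on $|G|$ then keeps the smallest eigenvalue away from zero.
The estimator $b_\omega$ has mean $\beta$ and covariance $\sigma^2G^{-1}/n$, so
$b_\omega-\beta=O_p(n^{-1/2})$.
By (\ref{eq:pyth}) with $b=\beta$ and the law of large numbers,
$\sih_\omega^2=\Vert\ep\Vert^2/n-O_p(n^{-1})\stackrel{p}{\to}\sigma^2$.
Thus (\ref{eq:C}) holds, and so does (\ref{eq:exp}).

\medskip\noindent
[The selected model].
Since $\beta$ vanishes outside $j_*$, (\ref{eq:pyth}) gives
$\sih_{j_*}^2\le\sih_\omega^2+\Vert\beta-b_\omega\Vert_G^2$.
Insert (\ref{eq:exp}) in $\IC(\jh)\le\IC(j_*)$, subtract $n\log\sih_\omega^2$ from both sides, and use
$\log(1+x)\le x$ on the right.
This yields
\begin{equation}
\label{eq:basic}
n\log\Big(1+\frac{\Vert b_\jh-b_\omega\Vert_G^2}{\sih_\omega^2}\Big)+(p_\jh-p_*)\log n\le R_n,
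\end{equation}
where $R_n=n\Vert\beta-b_\omega\Vert_G^2/\sih_\omega^2+2\max_j|r_j|=O_p(1)$.

The first term of (\ref{eq:basic}) is nonnegative, so $P(p_\jh>p_*)\le P(R_n\ge\log n)\to0$.
The same term is at most $R_n+p_*\log n=o_p(n)$, so (\ref{eq:C}) gives $b_\jh-b_\omega\stackrel{p}{\to}0$, and
hence $b_\jh\stackrel{p}{\to}\beta$.
With probability tending to one, then, $b_\jh$ is nonzero wherever $\beta$ is, so that $\jh\supseteq j_*$.
A set that contains $j_*$ and has at most $p_*$ elements equals $j_*$.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:gen}}
\label{app:gen}

Appendix \ref{app:exp} and the second part of Appendix \ref{app:main} do not require $X$ or $W_j$ to be
nonrandom.
By continuity, $W_j(\hat\lambda_j)$ and its inverse are $O_p(1)$.
It therefore suffices to check (\ref{eq:C}) for the data multiplied by $V(\hat\phi)^{-1/2}$.

By (V), $\Vert U(\phi)-I_n\Vert\le K\Vert\phi-\phi_0\Vert$ with $K$ free of $n$.
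Choose a fixed smaller cube $Q$, centered at $\phi_0$ and of side $\ell$, on which $U\ge I_n/2$.
Repeated use of $\partial(U^{-1})=-U^{-1}(\partial U)U^{-1}$ shows that $\Omega=U^{-1}$ and its derivatives
up to order $q$ are uniformly bounded on $Q$.
Moreover, $P(\hat\phi\in Q)\to1$ and $\Vert\Omega(\hat\phi)-I_n\Vert\stackrel{p}{\to}0$.

Put $\bar X=V_0^{-1/2}X$, $\bar\ep=V_0^{-1/2}\ep$ and $g(\phi)=n^{-1/2}\bar X^t\Omega(\phi)\bar\ep$.
For the transformed data,
\begin{gather*}
G=\bar X^t\Omega(\hat\phi)\bar X/n,\qquad b_\omega-\beta=n^{-1/2}G^{-1}g(\hat\phi),\\
\sih_\omega^2=\bar\ep^{\,t}\Omega(\hat\phi)\bar\ep/n-\Vert b_\omega-\beta\Vert_G^2 .
\end{gather*}
As in Appendix \ref{app:main}, $\bar X^t\bar X/n$ and its inverse are bounded, and
$\Vert\bar\ep\Vert^2/n\stackrel{p}{\to}\sigma^2$.
Hence (\ref{eq:C}) follows once we show $g(\hat\phi)=O_p(1)$.

For $T\subseteq\{1,\dots,q\}$, let $\partial_T$ differentiate once in each coordinate of $T$.
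Then
$E\Vert\partial_Tg(\phi)\Vert^2=\sigma^2\,\mathrm{tr}\{\bar X^t(\partial_T\Omega)^2\bar X\}/n$
is bounded uniformly in $n$ and $\phi\in Q$.
A continuously differentiable vector function $h$ on an interval of length $\ell$ satisfies the
elementary Sobolev inequality $\sup\Vert h\Vert\le\ell^{-1}\int\Vert h\Vert+\int\Vert h'\Vert$.
Applying it in each coordinate in turn gives
\[
E\sup_{\phi\in Q}\Vert g(\phi)\Vert\le\sum_T\ell^{\#T-q}\int_QE\Vert\partial_Tg(\phi)\Vert\,d\phi=O(1).
\]
Thus $g(\hat\phi)=O_p(1)$ by Markov's inequality.
\hfill$\Box$

\end{document}
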